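# Sum Capacity and Separability of Parallel Gaussian Interference Channels with High-Power Balanced Sub-Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sub-channel of a two-user parallel Gaussian interference channel (PGIC) is called balanced if each transmitter is equally strong at the two receivers. We find the largest amount by which a given PGIC can raise the sum capacity of a set of balanced sub-channels. Our formula is an upper bound for every such set, and it is attained in the limit of high balanced power. The given PGIC has finite powers. It may be any single Gaussian interference channel, any PGIC with symmetric sub-channels, or any mixture of weak, mixed, and strong sub-channels in which the weak ones have interference-to-noise ratios of at least one. For a single two-sided weak channel, we give an explicit necessary and sufficient condition for separability from all balanced sub-channels. When it fails, diagonal covariance matrices cannot attain the limit.

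## I. INTRODUCTION

The sum capacity of the two-user Gaussian interference channel (GIC) is known for strong and mixed interference. For weak interference, treating interference as noise (TIN) is optimal in the noisy-interference regime [1]-[3], which was recently enlarged in [4]. On the other hand, Han-Kobayashi (HK) coding [5] with Gaussian inputs is not always optimal [6].

A parallel GIC (PGIC) is separable if its sum capacity is the sum of those of its sub-channels. Separability holds for weak one-sided PGICs [7] and under noisy interference [8], and the ergodic case was studied in [9]. With three users, it can fail because of interference alignment [10]. Choi and Chung [11] characterized it for strong and for mixed PGICs by proving that diagonal covariance matrices are optimal there. They noted that inseparable weak PGICs exist, but left the characterization of the weak case open. For identical sub-channels, correlating Gaussian inputs does not enlarge the HK region [12].

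We study a PGIC $\mathcal V$ used together with *balanced* sub-channels, which lie at the point where the strong, mixed, and weak regimes meet. The main contributions are as follows.

- Theorem 1 gives the exact amount $\Gamma(\mathcal V)$ that $\mathcal V$ adds to their sum capacity in the limit of high balanced power. It covers every single GIC, every PGIC with symmetric sub-channels, and every PGIC whose weak sub-channels have interference at or above the noise level.
- Theorem 2 decides, for every two-sided weak GIC, whether it is separable from all balanced sub-channels. The proof does not require the sum capacity of the GIC itself, which we do not determine in general.
- In the inseparable case, Theorem 2 also shows that HK coding needs inputs correlated across sub-channels to reach $\Gamma(\mathcal V)$. The optimality of diagonal covariance matrices therefore does not extend to weak PGICs (Corollary 2).

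The optimal scheme repeats each private signal on balanced sub-channels. This cancels, as far as possible, the dependence between the two users' signals that an interfered output creates. The converse shows that no code can cancel more.

Several ideas come from earlier work. The formulation is analogous to the quantum capacity with symmetric side channels [13]. The converse starts from the one-sided bounds of Kramer [14], and it uses auxiliary receivers in the spirit of [15] and the single-crossing property of the minimum mean-square error (MMSE) [16]. The closest technique is that of Tan and Jafar [4], who compare entropies along a path of auxiliary observations to prove that TIN is optimal. We use a different path, which gives a sharp lower bound on the dependence between the two codewords.

Section II gives the channel model. Section III contains the results and proofs, and Section IV concludes the paper.

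## II. CHANNEL MODEL

A PGIC $\mathcal V$ has $M$ real sub-channels

$$y_{1m}=x_{1m}+\alpha_m x_{2m}+n_{1m},\qquad y_{2m}=\beta_m x_{1m}+x_{2m}+n_{2m},\tag{1}$$

with independent standard Gaussian noises. User $k$ has an average power constraint $P_{km}>0$ on sub-channel $m$. Codes and achievable rates are defined as in [11]. We write $C(\mathcal V)$ for the sum capacity and $\mathcal V\times\mathcal W$ for two PGICs used in parallel. Logarithms are natural, $\psi(x)=\frac12\log(1+x)$, and $(x)_+=\max(x,0)$. The index $m$ is dropped when one sub-channel is discussed.

Let $a=\alpha^2$ and $b=\beta^2$. A sub-channel is *weak* if $a<1$ and $b<1$, *symmetric* if $a=b$ and $P_1=P_2$, and *balanced* if $a=b=1$. A balanced PGIC $\mathcal W$ is a finite, possibly empty, collection of balanced sub-channels. If its powers are $Q_{1l},Q_{2l}$, then [11, Lemma 2] gives

$$C(\mathcal W)=\sum_l\psi(Q_{1l}+Q_{2l}).\tag{2}$$

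We denote by $\mathcal W_Q$ the balanced PGIC with $M$ sub-channels of gains $(\alpha,\beta)=(1,1)$ and $M$ of gains $(1,-1)$, all with powers $Q$. Thus $C(\mathcal W_Q)=M\log(1+2Q)$.

## III. SUM CAPACITY

We first recall a known result.

*Lemma 1 ([17], [18]):* Let $X$ have finite fourth moments, and let $Y=(\boldsymbol\Sigma+r\mathbf H)^{1/2}X+Z$, where $\mathbf H$ is symmetric, $\boldsymbol\Sigma+r\mathbf H\succeq0$, and $Z$ is independent standard Gaussian noise. With $\mathbf S=\mathrm{Cov}(X|Y)$,

$$\frac{d}{dr}I(X;Y)=\tfrac12\mathbb E\,\mathrm{tr}(\mathbf H\mathbf S),\qquad \frac{d^2}{dr^2}I(X;Y)=-\tfrac12\mathbb E\,\mathrm{tr}(\mathbf H\mathbf S\mathbf H\mathbf S).\tag{3}$$

By averaging, (3) also holds conditionally on side information, provided $Z$ is independent of $X$ and that information jointly.

### A. Sum capacity with balanced sub-channels

*Notation 1:* For each sub-channel, let

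$$N_1=1+P_1+aP_2,\quad N_2=1+bP_1+P_2,\quad E=\tfrac12\log N_1,\quad F=\tfrac12\log N_2.$$

The TIN sum rate is $R_{\rm TIN}=E+F-\psi(bP_1)-\psi(aP_2)$. For $0\le p\le P_1$ and $0\le q\le P_2$, let $\rho=\sqrt{(1-p/P_1)(1-q/P_2)}$ and

$$K(p,q)=\frac12\log\frac{(1+p)(1+aq)-(\sqrt{apq}-\rho)_+^2}{(1+bp)(1+aq)},\tag{4}$$

$$L(p,q)=\frac12\log\frac{(1+q)(1+bp)-(\sqrt{bpq}-\rho)_+^2}{(1+bp)(1+aq)}.\tag{5}$$

Define

$$\Gamma(\mathcal V)=\max_{(p_m,q_m)_{m=1}^M}\min\left(\sum_{m=1}^M\big[F_m+K_m(p_m,q_m)\big],\ \sum_{m=1}^M\big[E_m+L_m(p_m,q_m)\big]\right).\tag{6}$$

This is a continuous function of the powers.

For $p,q>0$, we also use coordinates $w_1,w_2\ge0$ given by

$$A=\frac1p=\frac1{P_1}+w_1^2,\qquad B=\frac1q=\frac1{P_2}+w_2^2,\qquad \omega=w_1w_2=\frac{\rho}{\sqrt{pq}}.$$

Then

$$K=\frac12\log\frac{(A+1)(B+a)-(\sqrt a-\omega)_+^2}{(A+b)(B+a)}.\tag{7}$$

Dividing through by $B+a$ shows that $K$ is nonincreasing in $q$. Likewise, $L$ is nonincreasing in $p$. Put $f_k=P_kw_k$, $\kappa_1=P_1/(1+bP_1)$, and $\kappa_2=P_2/(1+aP_2)$. Expanding (7) gives

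$$e^{2(F+K-R_{\rm TIN})}=\frac{1+f_1w_1+f_2w_2-\big[(f_1-\sqrt af_2)^2-P_1P_2(\omega-\sqrt a)_+^2\big]/N_1}{(1+\kappa_1w_1^2)(1+\kappa_2w_2^2)}.\tag{8}$$

Exchanging the users gives the formula for $E+L$, with the same denominator.

*1) Lower bound:*

*Lemma 2:* For every PGIC $\mathcal V$,

$$\liminf_{Q\to\infty}\,[C(\mathcal V\times\mathcal W_Q)-C(\mathcal W_Q)]\ge\Gamma(\mathcal V).$$

*Proof:* By continuity, it suffices to consider $p_m,q_m>0$. Assign to each sub-channel of $\mathcal V$ one balanced sub-channel of each sign. User $k$ sends a private signal $X_k\sim\mathcal N(0,P_k)$ on the former and $U_k+c_kX_k$ on the balanced pair. Here $c_k\in\mathbb R^2$, and the common signal $U_k$ has independent Gaussian entries that bring each power up to $Q$. Take

$$c_1=w_1(\cos\phi,\sin\phi)^T,\qquad c_2=-w_2(\cos\chi,\sin\chi)^T.$$

Let $U=(U_1,U_2)$, and let $\mathbf Y_k$ be everything that receiver $k$ observes. The inverse covariance matrices of $(X_1,X_2)$ given $(U,\mathbf Y_1)$ and given $(U,\mathbf Y_2)$ are

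$$\begin{pmatrix}A+1&\alpha-\omega\cos(\phi-\chi)\\ \alpha-\omega\cos(\phi-\chi)&B+a\end{pmatrix},\qquad
\begin{pmatrix}A+b&\beta-\omega\cos(\phi+\chi)\\ \beta-\omega\cos(\phi+\chi)&B+1\end{pmatrix}.$$

Choose $\phi-\chi$ and $\phi+\chi$ so that the off-diagonal entries have magnitudes $(\sqrt a-\omega)_+$ and $(\sqrt b-\omega)_+$. Now let $X_k$ and $U_k$ collect all sub-channels. By (7),

$$I(X_1;\mathbf Y_1|U)-I(X_1;\mathbf Y_2|U,X_2)=\sum_mK_m.\tag{9}$$

Each receiver decodes both common messages and then its own private message. The common messages can have sum rate

$$\min\Big(I(U;\mathbf Y_1),\ I(U;\mathbf Y_2),\ \min_iI(U_1;\mathbf Y_i|U_2)+\min_jI(U_2;\mathbf Y_j|U_1)\Big).$$

The first two terms are $M\log Q+O(1)$. The third is $2M\log Q+O(1)$, so it is inactive for large $Q$. By (9) and the chain rule,

$$I(U;\mathbf Y_2)+I(X_1;\mathbf Y_1|U)+I(X_2;\mathbf Y_2|U)=I(U,X_1,X_2;\mathbf Y_2)+\sum_mK_m.$$

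The covariance matrix of $\mathbf Y_2$ consists of $3\times3$ blocks with diagonal $(N_{2m},1+2Q,1+2Q)$ and off-diagonal entries that do not depend on $Q$. Hence $I(U,X_1,X_2;\mathbf Y_2)=C(\mathcal W_Q)+\sum_mF_m-O(1/Q)$. The term $I(U;\mathbf Y_1)$ gives the other entry of (6) in the same way. ∎

*2) Upper bound:* Consider a code of length $n$ for $\mathcal V\times\mathcal W$, where $\mathcal W$ is balanced. The codeword $\mathbf X_k$ consists of blocks $X_{km}\in\mathbb R^n$ on $\mathcal V$ and a block $X_k'$ on $\mathcal W$. Receiver $k$ observes $Y_k$ on $\mathcal V$ and $Y_k'$ on $\mathcal W$.

Let $T_k=X_k'+Z$, where each occurrence of $Z$ denotes new standard Gaussian noise. Given the other user's codeword, each of $Y_1'$ and $Y_2'$ is equivalent to $T_k$. This is the property of balanced sub-channels that we need.

For $\mathbf s\in[0,\infty)^M$, define

$$I_k(\mathbf s)=\tfrac1nI\big(\mathbf X_k;(\sqrt{s_j}X_{kj}+Z)_j\,\big|\,T_k\big),\qquad e_{km}(\mathbf s)=\tfrac1n\mathrm{mmse}\big(X_{km}\,\big|\,(\sqrt{s_j}X_{kj}+Z)_j,T_k\big).$$

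Let $\mathbf a=(a_m)$, $\mathbf b=(b_m)$, and

$$\mathcal K=I_1(\mathbf 1)-I_1(\mathbf b)-\tfrac1nI(\mathbf X_1;\mathbf X_2|Y_1,Y_1').$$

Define $\mathcal L$ by exchanging the users. Since the codewords are independent,

$$I(\mathbf X_1;Y_1,Y_1')=I(\mathbf X_1;T_1)+nI_1(\mathbf 1)-I(\mathbf X_1;\mathbf X_2|Y_1,Y_1'),$$

$$I(\mathbf X_2;Y_2,Y_2')=I(\mathbf X_1,\mathbf X_2;Y_2,Y_2')-I(\mathbf X_1;T_1)-nI_1(\mathbf b).$$

Fano's inequality, the Gaussian maximum-entropy bound, and (2) give

$$R_1+R_2\le C(\mathcal W)+\min\Big(\sum_mF_m+\mathcal K,\ \sum_mE_m+\mathcal L\Big)+o(1).\tag{10}$$

We assign parameters $p_m,q_m$ to the code by

$$e_{1m}(\mathbf b)=\frac{p_m}{1+b_mp_m},\qquad e_{2m}(\mathbf a)=\frac{q_m}{1+a_mq_m}.\tag{11}$$

Linear estimation shows that $p_m\in[0,P_{1m}]$ and $q_m\in[0,P_{2m}]$. Each $e_{km}$ is nonincreasing in every coordinate. By Lemma 1 and the Cauchy-Schwarz inequality, $\partial I_k/\partial s_m=e_{km}/2$ and $\partial e_{km}/\partial s_m\le-e_{km}^2$. Since $p/(1+sp)$ solves $e'=-e^2$, we obtain the single-crossing inequalities

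$$e_{1m}(\mathbf s)\le\frac{p_m}{1+s_mp_m}\ \text{ if }\mathbf s\ge\mathbf b,\qquad e_{1m}(\mathbf s)\ge\frac{p_m}{1+s_mp_m}\ \text{ if }\mathbf s\le\mathbf b.\tag{12}$$

The same holds for $e_{2m}$, with $q_m$ and $\mathbf a$.

To bound $\mathcal K$, we move the gains $h=(1,\sqrt a)^T$ of receiver 1 to a point where the scheme of Lemma 2 would cancel the dependence completely. The next definitions concern one sub-channel and any pair $(p,q)\in[0,P_1)\times[0,P_2)$.

If $\sqrt{apq}\le\rho$, put $\Xi=1$ and $(\xi,\eta)=(1,\sqrt a)$, and call the pair *admissible*.

Otherwise $0<\omega<\sqrt a$. Put $\mathbf P=\mathrm{diag}(P_1,P_2)$, $w=(w_1,-w_2)^T$, and $\gamma=w_2/w_1$. For $g=(g_1,g_2)^T$, let $\tilde B=B+g_2^2$, $\delta=g_1g_2-\omega$, and

$$\boldsymbol\Pi(g)=\mathbf P^{-1}+ww^T+gg^T=\begin{pmatrix}A+g_1^2&\delta\\ \delta&\tilde B\end{pmatrix},\qquad \nu(g)=\frac{(\boldsymbol\Pi^{-1}w)_1}{w_1}=\frac{\tilde B+\gamma\delta}{\det\boldsymbol\Pi}.$$

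Note that $\det\boldsymbol\Pi=A\tilde B-\omega^2+Bg_1^2+2\omega g_1g_2$ and $\nu(h)>0$. Define

$$\Xi=\frac1{\nu(h)}-A=\frac{P_2w_2^2}{P_1}+\Big(1-\frac{\sqrt af_2}{f_1}\Big)\frac{B+\omega\sqrt a}{1/P_2+a+\gamma\sqrt a}.\tag{13}$$

In this case, call the pair *admissible* if

$$P_1\Xi\ge\min(1,P_2w_2^2),\tag{14}$$

and put $\xi=\sqrt\Xi$ and $\eta=\omega/\xi$.

By (13), a pair with $f_1\ge\sqrt af_2$ is admissible. Also, (13) equals $1$ at $\omega=\sqrt a$, so $\Xi$ is continuous in $(p,q)$. Admissibility for receiver 2 is defined by exchanging the users.

*Lemma 3:* Suppose that $0<\omega<\sqrt a$ and (14) holds. Then $\eta<\sqrt a$, and there is a smooth curve $g(t)=(g_1(t),t)^T$, $\eta\le t\le\sqrt a$, from $(\xi,\eta)^T$ to $h$ along which

$$\dot g^T\mathbf Dg\le\frac d{dt}\,\frac12\log\det\boldsymbol\Pi(g)\tag{15}$$

for every symmetric matrix $\mathbf D$ satisfying

$$\mathrm{diag}(0,1/\tilde B)\preceq\mathbf D\preceq(\mathbf P^{-1}+gg^T)^{-1}.\tag{16}$$

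*Proof:* The curve will be a level curve of $\nu$. Let $\nu_0=\nu(h)=1/(A+\xi^2)$ and $G(g)=\nu_0\det\boldsymbol\Pi-\tilde B-\gamma\delta$. Then $G=0$ iff $\nu(g)=\nu_0$. The function $G$ is a strictly convex quadratic in $g_1$, with derivative

$$G_1=2\nu_0(Bg_1+\omega g_2)-\gamma g_2.$$

On the hyperbola $g_1=\omega/g_2$,

$$G=\nu_0\tilde B\Big(\frac{\omega^2}{g_2^2}-\xi^2\Big),\qquad G_1=\frac{\gamma\nu_0}{g_2}\Big[2w_1^2\tilde B-g_2^2\Big(w_1^2+\frac1{P_1}+\xi^2\Big)\Big].$$

Suppose that $0<g_2\le\eta$. Then $g_2^2\xi^2\le\omega^2$, and (14) gives

$$\frac{g_2^2}{P_1}\le\frac{\omega^2}{P_1\xi^2}\le\max\Big(\omega^2,\frac{w_1^2}{P_2}\Big)\le w_1^2B.$$

So the bracket is at least $w_1^2(1/P_2+g_2^2)>0$. Thus $G\ge0$ and $G_1>0$ on the hyperbola, and $G>0$ for all $g_1>\omega/g_2$. Since $G(h)=0$ and $1>\omega/\sqrt a$, we must have $\sqrt a>\eta$.

For $g_2>\eta$, we have $G<0$ on the hyperbola. There is then exactly one root $g_1>\omega/g_2$, and $G_1>0$ at it. Therefore the larger root of $G$ is simple throughout $[\eta,\sqrt a]$. It defines a smooth curve with the required endpoints.

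Next we identify the tangent. Let $w^\perp=(w_2,w_1)^T$, and decompose

$$g=u+v,\qquad u=\mu\,\boldsymbol\Pi w^\perp,\qquad v=\mu'\,\boldsymbol\Pi(0,1)^T.$$

Put $d=u-v$. The derivative of $\boldsymbol\Pi$ in the direction $d$ is $dg^T+gd^T=2(uu^T-vv^T)$. Since $u^T\boldsymbol\Pi^{-1}w=0$ and $(\boldsymbol\Pi^{-1}v)_1=0$, the derivative of $\nu$ in this direction is zero.

On the curve, $z=\boldsymbol\Pi^{-1}w$ has entries $z_1=\nu_0w_1$ and $z_2=-(w_2+\delta\nu_0w_1)/\tilde B$. Also $\mu'=-g^Tz/w_2$. Hence

$$d_2=g_2-2\mu'\tilde B=G_1/\gamma>0,$$

and so $\dot g=d/d_2$.

Finally, $u=\mu(\mathbf P^{-1}+gg^T)w^\perp$ because $w^Tw^\perp=0$, and $v_2=\mu'\tilde B$. By (16),

$$d^T\mathbf Dg=u^T\mathbf Du-v^T\mathbf Dv\le u^T(\mathbf P^{-1}+gg^T)^{-1}u-\frac{v_2^2}{\tilde B}=u^T\boldsymbol\Pi^{-1}u-v^T\boldsymbol\Pi^{-1}v=d^T\boldsymbol\Pi^{-1}g.$$

Dividing by $d_2$ gives (15). ∎

*Lemma 4:* Let $(p_m,q_m)$ be given by (11). For each $m$, let $(p_m',q_m')$ be an admissible pair with $q_m'\le q_m$, and let $\Xi_m,\xi_m,\eta_m$ be its parameters. Suppose that each $m$ satisfies one of the following:

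(i) $p_m'=p_m$ and $\Xi_m\ge b_m$;

(ii) $\Xi_m=b_m$;

(iii) $p_m'=0$ and $b_m\ge1$.

Then $\mathcal K\le\sum_mK_m(p_m',q_m')$. If $M=1$, the requirement $\Xi\ge b$ in (i) can be dropped.

*Proof:* Changing the sign of $X_{2m}$ if necessary, we may assume that $\alpha_m\ge0$. For gains $\mathbf g=(g_{1m},g_{2m})_m$, let $O_{\mathbf g}=(g_{1m}X_{1m}+g_{2m}X_{2m}+Z)_m$ and

$$\Phi(\mathbf g)=\tfrac1nI(\mathbf X_1,\mathbf X_2;O_{\mathbf g}|Y_1'),\qquad J(\mathbf g)=\tfrac1nI(\mathbf X_1;\mathbf X_2|O_{\mathbf g},Y_1').$$

With squares taken entrywise, the chain rule gives

$$J(\mathbf g)=J(\mathbf 0)+I_1(\mathbf g_1^2)+I_2(\mathbf g_2^2)-\Phi(\mathbf g).\tag{17}$$

Apply this at the true gains $\mathbf h$ and at $(\boldsymbol\xi,\boldsymbol\eta)$ to get

$$\mathcal K=\big[I_1(\boldsymbol\xi^2)-I_1(\mathbf b)\big]-\big[I_2(\mathbf a)-I_2(\boldsymbol\eta^2)\big]+\big[\Phi(\mathbf h)-\Phi(\boldsymbol\xi,\boldsymbol\eta)\big]-J(\boldsymbol\xi,\boldsymbol\eta).\tag{18}$$

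In the first bracket, raise each coordinate of type (iii) from $1$ to $b_m$, which cannot decrease $I_1$. Integrating (12) then bounds the bracket above by

$$\sum_m\big[\psi(\xi_m^2p_m')-\psi(b_mp_m')\big],$$

where the terms of types (ii) and (iii) are zero. If $M=1$, $p'=p$, and $\xi^2<b$, the same bound follows from the second inequality in (12).

Since $\boldsymbol\eta^2\le\mathbf a$ and $q_m'\le q_m$, (12) bounds the second bracket below by

$$\sum_m\big[\psi(a_mq_m')-\psi(\eta_m^2q_m')\big].$$

For the third bracket, move from $(\boldsymbol\xi,\boldsymbol\eta)$ to $\mathbf h$ one sub-channel at a time, along the curves of Lemma 3. A sub-channel with $(\xi,\eta)=(1,\sqrt a)$ does not move. While sub-channel $m$ moves, Lemma 1 gives $d\Phi/dt=\dot g^T\mathbf Dg$, where

$$\mathbf D=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{Cov}\big((X_{1m,i},X_{2m,i})\,\big|\,O_{\mathbf g},Y_1'\big).$$

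We check (16). The time-averaged input covariance matrix is diagonal and at most $\mathbf P$. The linear estimator with gain $\mathbf Pg/(1+g^T\mathbf Pg)$ therefore gives the upper bound. Further conditioning on $\mathbf X_1$ gives $\mathbf D\succeq\mathrm{diag}(0,e_{2m}(\mathbf g_2^2))$. Since $\mathbf g_2^2\le\mathbf a$ throughout, (12) gives the lower bound with $B=1/q_m'$.

By (15), a sub-channel that moves contributes at most

$$\frac12\log\frac{(A+1)(B+a)-(\sqrt a-\omega)^2}{(A+\xi^2)(B+\eta^2)},$$

evaluated at $(p_m',q_m')$. By (4) and (7), the bounds on the three terms of (18) add up to $\sum_mK_m(p_m',q_m')$. Since $J\ge0$, the lemma follows. ∎

For a single weak GIC, the next lemma shows that admissibility can fail only for the larger entry of (6).

*Lemma 5:* For a weak sub-channel, if $0<\omega<\sqrt a$ and $f_1\le\sqrt af_2$, then $F+K>E+L$.

*Proof:* By (8), we must show that

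$$(f_2-\sqrt bf_1)^2-P_1P_2(\omega-\sqrt b)_+^2>\frac{N_2}{N_1}(f_1-\sqrt af_2)^2.$$

Write $f_1=\tau\sqrt af_2$ with $0<\tau\le1$. We have $P_1P_2=f_1f_2/\omega$, and $(\omega-\sqrt b)_+^2/\omega$ is nondecreasing in $\omega$. So the left side is at least

$$f_2^2\big[(1-\tau\sqrt{ab})^2-\tau(\sqrt a-\sqrt b)^2\big]=f_2^2(1-\tau a)(1-\tau b).$$

This is positive and at least $f_2^2(1-\tau)^2$. The right side equals $f_2^2(1-\tau)^2aN_2/N_1$, and $aN_2<N_1$. ∎

*3) Main result:*

*Theorem 1:* Suppose that the PGIC $\mathcal V$ satisfies at least one of the following:

(a) every weak sub-channel has $a_mP_{2m}\ge1$ and $b_mP_{1m}\ge1$;

(b) $M=1$;

(c) every sub-channel is symmetric.

Then every balanced PGIC $\mathcal W$ satisfies

$$C(\mathcal V\times\mathcal W)\le C(\mathcal W)+\Gamma(\mathcal V).\tag{19}$$

Moreover, as $Q\to\infty$,

$$C(\mathcal V\times\mathcal W_Q)=M\log(1+2Q)+\Gamma(\mathcal V)+o(1).\tag{20}$$

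*Proof:* By Lemma 2, it suffices to bound the minimum in (10) by $\Gamma(\mathcal V)$. Adding $\epsilon$ to every power constraint of $\mathcal V$ preserves the code and the hypotheses. By continuity as $\epsilon\to0$, we may assume that $p_m<P_{1m}$ and $q_m<P_{2m}$.

On a sub-channel that is not weak, let $p'=0$ if $b\ge1$ and $p'=p$ otherwise. Let $q'=0$ if $a\ge1$ and $q'=q$ otherwise. Then $p'q'=0$, so this pair is admissible and of type (i) or (iii) for both receivers. It remains to choose pairs for the weak sub-channels.

*Case (a).* If $\Xi(p,q)\ge b$, let $p'=p$. Otherwise, since $\Xi(0,q)=1>b$, choose $p'<p$ with $\Xi(p',q)=b$. In either case $P_1\Xi\ge bP_1\ge1$, so $(p',q)$ is admissible and of type (i) or (ii). Choose $(p,q')$ in the same way for receiver 2. Lemma 4 and the monotonicity noted after (7) give

$$\mathcal K\le\sum_mK_m(p_m',q_m'),\qquad\mathcal L\le\sum_mL_m(p_m',q_m').$$

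The same pairs appear in both bounds, which proves (19).

*Case (b).* We may assume that $\mathcal V$ is weak. We show that

$$\min(F+\mathcal K,\ E+\mathcal L)\le\min\big(F+K(p,q),\ E+L(p,q)\big).\tag{21}$$

If $(p,q)$ is admissible for both receivers, this is Lemma 4. Otherwise, suppose by symmetry that it is not admissible for receiver 1. Then $0<\omega<\sqrt a$ and $f_1<\sqrt af_2$. Hence $f_2>\sqrt bf_1$, and the pair is admissible for receiver 2. Lemmas 4 and 5 give $E+\mathcal L\le E+L<F+K$, which proves (21).

*Case (c).* Take an independent copy $(\tilde{\mathbf X}_1,\tilde{\mathbf X}_2)$ of the codewords, and form the inputs $(\mathbf X_1,\tilde{\mathbf X}_2)$ and $(\mathbf X_2,\tilde{\mathbf X}_1)$ of length $2n$. Change signs in $\tilde{\mathbf X}_1$ so that, in the second half, receiver 1 observes a copy of $(Y_2,Y_2')$. Lemma 4 does not involve the powers on $\mathcal W$, so it applies to these inputs. Their value of $\mathcal K$ is the average of the original $\mathcal K$ and $\mathcal L$, and they have $p_m=q_m$.

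On a weak symmetric sub-channel, every pair $(p',p')$ is admissible by (13). Let $p'=p$ if $\Xi(p,p)\ge b$, and otherwise choose $p'<p$ with $\Xi(p',p')=b$. Since $E_m=F_m$, Lemma 4 bounds the minimum in (10) by

$$\sum_m\max_p\,[F_m+K_m(p,p)].\tag{22}$$

This is at most $\Gamma(\mathcal V)$, because $K_m(p,p)=L_m(p,p)$. ∎

*Corollary 1:* If all sub-channels $\mathcal V_m$ are symmetric, then $\Gamma(\mathcal V)=\sum_m\Gamma(\mathcal V_m)$. A weak symmetric GIC with powers $P$ and $\sqrt a=\sqrt b=c$ has

$$\Gamma=R_{\rm TIN}-\frac12\log\big(4\theta(1-\theta)\big),\qquad\theta=\min\left(\frac12,\ \frac{1+P+c^2P}{(1+c^2P)\big(2+(1+c)^2P\big)}\right).\tag{23}$$

*Proof:* By Lemma 2 and the proof of case (c), $\Gamma(\mathcal V)$ equals (22). With $w_1=w_2$, (7) decreases in $\omega$ for $\omega\ge c$. For $\omega\le c$, (8) equals $(1+\ell\omega)/(1+\kappa_1\omega)^2$, where $\ell=P(2+(1+c)^2P)/N_1$. This is maximized at

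$$\omega=\Big(\frac1{\kappa_1}-\frac2\ell\Big)_+=\Big(c^2-\frac{(1-c)^2}{2+(1+c)^2P}\Big)_+\le c,$$

and substitution gives (23). ∎

*Remark 1:* With $\mathcal W$ empty, Theorem 1 gives $C(\mathcal V)\le\Gamma(\mathcal V)$. By (20), no smaller upper bound on $C(\mathcal V)$ can remain valid when balanced sub-channels and their capacity are added.

### B. Separability

In this subsection, $\mathcal V$ is a single GIC with $0<a,b<1$.

An HK scheme on $n$ uses of $\mathcal V\times\mathcal W$ has a finite time-sharing variable $U_0$ and triples $(U_k,X_k,X_k')$ that are independent given $U_0$. The triples may be finite-valued, or Gaussian given $U_0$. Write $U=(U_0,U_1,U_2)$ and $\mathbf Y_k=(Y_k,Y_k')$. By [19], the rates of the scheme satisfy

$$n(R_1+R_2)\le I(\mathbf X_1;\mathbf Y_1|U)+I(\mathbf X_2,U_1;\mathbf Y_2|U_0),\tag{24}$$

and the same inequality with the users exchanged. We call the scheme *diagonal* if $X_k$ and $X_k'$ are independent given $(U_0,U_k)$, for $k=1,2$. This includes Gaussian rate splitting with diagonal covariance matrices, joint coding, and power control.

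*Theorem 2:* Let $\mathcal V$ be a GIC with $0<a,b<1$. Then $\mathcal V\times\mathcal W$ is separable for every balanced $\mathcal W$ iff

$$\frac{b\big(\sqrt{N_1}+\sqrt{aN_2}\big)^2}{1+bP_1}+\frac{a\big(\sqrt{N_2}+\sqrt{bN_1}\big)^2}{1+aP_2}\le\big(1-\sqrt{ab}\big)^2.\tag{25}$$

If (25) holds, then $C(\mathcal V)=\Gamma(\mathcal V)=R_{\rm TIN}$. If it fails, there is $\Delta>0$, depending only on $\mathcal V$, with the following properties:

- $C(\mathcal V)\le\Gamma(\mathcal V)-\Delta$.
- For every balanced $\mathcal W$ and every $n$, each diagonal HK scheme has sum rate at most $C(\mathcal W)+\Gamma(\mathcal V)-\Delta$.

*Proof:* *Step 1: (25) holds iff $\Gamma=R_{\rm TIN}$.* Let

$$\sigma(f)=\frac{bf_1^2}{1+bP_1}+\frac{af_2^2}{1+aP_2}.$$

For $\omega\le\sqrt a$, the numerator of (8) minus its denominator is

$$\sigma(f)-(f_1-\sqrt af_2)^2/N_1-\kappa_1\kappa_2\omega^2.\tag{26}$$

At $f^\circ=(\sqrt{N_1}+\sqrt{aN_2},\ \sqrt{N_2}+\sqrt{bN_1})$, we have

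$$\frac{f_1^\circ-\sqrt af_2^\circ}{\sqrt{N_1}}=\frac{f_2^\circ-\sqrt bf_1^\circ}{\sqrt{N_2}}=1-\sqrt{ab},$$

and $\sigma(f^\circ)$ is the left side of (25). If (25) fails, then (26) and its counterpart for receiver 2 are positive at small multiples of $f^\circ$. Hence $\Gamma>R_{\rm TIN}$.

Now suppose that (25) holds. Up to exchanging the users, every ray in the nonnegative quadrant contains a point with $f_1=f_1^\circ$ and $f_2\le f_2^\circ$. Then (26) is nonpositive on this ray, so $F+K\le R_{\rm TIN}$ while $\omega\le\sqrt a$. Farther along the ray, $K=\psi(p)-\psi(bp)$ decreases. Since $f=0$ gives $R_{\rm TIN}$, we conclude that $\Gamma=R_{\rm TIN}$. In this case (19) gives

$$R_{\rm TIN}+C(\mathcal W)\le C(\mathcal V)+C(\mathcal W)\le C(\mathcal V\times\mathcal W)\le R_{\rm TIN}+C(\mathcal W).$$

For the rest of the proof, assume that $\Gamma>R_{\rm TIN}$. It suffices to find $\Delta$, since (20) then shows that $\mathcal V\times\mathcal W_Q$ is inseparable for large $Q$.

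*Step 2: Reduction to conditionally independent inputs.* In a diagonal scheme, $X_1,X_2,X_1',X_2'$ are independent given $U$. Therefore

$$I(\mathbf X_1;\mathbf Y_1|U)\le I(X_1;Y_1|U)+I(X_1';T_1|U),$$

$$I(\mathbf X_2,U_1;\mathbf Y_2|U_0)\le n(F+C(\mathcal W))-I(X_1;\sqrt bX_1+Z|U)-I(X_1';T_1|U).$$

Redefine $I_k,e_k,\Phi,J,\mathcal K,\mathcal L$ with $X_k$ in place of $\mathbf X_k$ and with $U$ in place of each of $T_1,T_2,Y_1',Y_2'$. Then the smaller of the two bounds (24), divided by $n$, is at most $C(\mathcal W)+\min(F+\mathcal K,E+\mathcal L)$. By (10), the same minimum with $U$ constant bounds the codes for $\mathcal V$ alone.

Lemma 4 and (21) remain valid with these definitions. The only change is that the linear estimator uses inputs centered conditionally on $U_0$, which are uncorrelated.

Suppose that no $\Delta$ exists. Then there is a sequence of inputs, independent given $U$ and indexed by $j$, with $\min(F+\mathcal K,E+\mathcal L)\to\Gamma$. Pass to a subsequence on which the parameters $(p_j,q_j)$ of (11) converge. By (21), their limit $(p,q)$ is a maximizer in (6).

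*Step 3: The maximizer.* Time division and Remark 1 give $\Gamma\ge\psi(P_1+P_2)>\max(E,F)$. Since $K(0,q)=L(p,0)=0$, it follows that $p,q>0$.

Next, $w_1$ and $w_2$ are not both zero, because $\Gamma>R_{\rm TIN}$. If exactly one were zero, increasing it would raise both entries of (6) to first order, by (8). So $\omega>0$.

Where $\omega\ge\sqrt a$, the gradient of $K$ in $(p,q)$ is that of the strictly increasing function $\psi(p)-\psi(bp)$. The analogous statement holds for $L$ where $\omega\ge\sqrt b$. If this were the case for every entry attaining the minimum in (6), raising $p$ and $q$ together would increase the minimum. Exchanging the users if necessary, we therefore have $F+K=\Gamma\le E+L$ and $\omega<\sqrt a$. Lemma 5 now gives $f_1>\sqrt af_2$.

Hence $(p_j,q_j)$ is admissible for large $j$. By (13) and Lemma 3, $(\xi_j,\eta_j)\to(\xi,\eta)$ with $\xi\eta=\omega>0$ and $\eta^2<a$. Also $K(p_j,q_j)-\mathcal K\to0$, so the slack in each term of (18) tends to zero:

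$$\int_b^{\xi_j^2}\Big(\frac{p_j}{1+sp_j}-e_1(s)\Big)ds\to0,\quad\int_{\eta_j^2}^a\Big(e_2(s)-\frac{q_j}{1+sq_j}\Big)ds\to0,\quad J(\xi_j,\eta_j)\to0.\tag{27}$$

*Step 4: A lower bound on the dependence.* We claim that, for $g_1,g_2>0$ and $s_k\ge g_k^2$,

$$J(g_1,g_2)\ge\frac{g_1^2g_2^2}4\left[e_1(s_1)e_2(s_2)-\sqrt{-e_1'(s_1)\big(-e_2'(s_2)-e_2(s_2)^2\big)}\right].\tag{28}$$

Let $\mathbf H=\left(\begin{smallmatrix}0&\mathbf I\\ \mathbf I&0\end{smallmatrix}\right)$. For $0\le r\le g_1g_2$, let $O_r$ be the observation of $(X_1,X_2)$ in Lemma 1 with $\boldsymbol\Sigma=\mathrm{diag}(g_1^2\mathbf I,g_2^2\mathbf I)$. Put $\varphi(r)=\frac1nI(X_1,X_2;O_r|U)$. Conditional independence gives $J(g_1,g_2)=\varphi(0)-\varphi(g_1g_2)$ and $\varphi'(0)=0$.

Let $\mathbf S=\mathrm{Cov}((X_1,X_2)|O_r,U)$. Let $\mathbf S_k$ be the conditional covariance matrix of $X_k$ given $O_r$, $U$, the other input, and $\sqrt{s_k-g_k^2}X_k+Z$. This amounts to observing $X_k$ at signal-to-noise ratio $s_k$. By Lemma 1,

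$$\mathbb E\,\mathrm{tr}\,\mathbf S_k=ne_k(s_k),\qquad\mathbb E\|\mathbf S_k\|_F^2=-ne_k'(s_k).$$

Put $\bar{\mathbf S}_k=\mathbb E[\mathbf S_k|O_r,U]$. The law of total covariance gives $\mathbf S\succeq\mathrm{diag}(\bar{\mathbf S}_1,0)$ and $\mathbf S\succeq\mathrm{diag}(0,\bar{\mathbf S}_2)$. Using one of these for each factor $\mathbf S$ in (3), we get

$$-2n\varphi''(r)\ge\mathbb E\,\mathrm{tr}(\bar{\mathbf S}_1\bar{\mathbf S}_2)\ge ne_1(s_1)e_2(s_2)-\sqrt{\mathbb E\|\mathbf S_1\|_F^2\ \mathbb E\|\mathbf S_2-e_2(s_2)\mathbf I\|_F^2}.$$

The last step uses the Cauchy-Schwarz and Jensen inequalities. Integrating twice proves (28).

*Step 5: Contradiction.* Fix $s_0\in(\eta^2,a)$. The second integrand in (27) is nonnegative and $e_2$ is nonincreasing, so $e_2(s_0)-q_j/(1+s_0q_j)\to0$. By (11) and (12),

$$0\le\int_{s_0}^a(-e_2'-e_2^2)\,ds\le e_2(s_0)-\frac{q_j}{1+s_0q_j}\to0.$$

We can thus choose $s_2\in[s_0,a]$, depending on $j$, with $-e_2'(s_2)-e_2(s_2)^2\to0$. Moreover, $\liminf e_2(s_2)\ge\lambda_2:=q/(1+aq)>0$.

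Fix $0<\epsilon<\xi^2/4$. Since $0\le e_1\le P_1$, there is $s_1\in[\xi^2-2\epsilon,\xi^2-\epsilon]$ with $-e_1'(s_1)\le P_1/\epsilon$. Furthermore,

$$\liminf e_1(s_1)\ge\liminf e_1(\xi^2-\epsilon)\ge\lambda_1:=\frac p{1+p\max(b,\xi^2)}>0.$$

If $\xi^2-\epsilon\le b$, this follows from (11). Otherwise it follows from the first limit in (27), by averaging $e_1$ over $[\xi^2-\epsilon,\xi^2-\epsilon/2]$.

Now (28) gives

$$\liminf_j J\big(\sqrt{\xi^2-2\epsilon},\ \eta_j\big)\ge\omega^2\lambda_1\lambda_2/8.$$

By (17), Lemma 1, and the power constraints, $J$ is Lipschitz on bounded sets, uniformly in $j$. The third limit in (27) therefore makes the left side $O(\epsilon)$. The right side is positive and does not depend on $\epsilon$, which is a contradiction. ∎

*Corollary 2:* There are PGICs with three weak sub-channels on which a Gaussian scheme with non-diagonal covariance matrices has a sum rate strictly above the supremum over all diagonal HK schemes of all block lengths.

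*Proof:* Take $\mathcal V$ violating (25). Choose $Q$ so that the scheme of Lemma 2 has sum rate above $C(\mathcal W_Q)+\Gamma(\mathcal V)-\Delta/2$. Multiply the cross gains of $\mathcal W_Q$ by $1-\epsilon$, which makes both of its sub-channels weak. The rate of this scheme is continuous in $\epsilon$. By Lemma 1, the bounds (24), divided by $n$, change by $O(\epsilon)$ uniformly over all schemes and all $n$. So a gap remains for small $\epsilon$. ∎

*Remark 2:* For a symmetric GIC, (25) reads $c^2\big(2+(1+c)^2P\big)\le(1-c)^2$. It can fail under noisy interference. For example, $c=0.1$ and $P=400$ satisfy the condition $2c(1+c^2P)\le1$ of [1]-[3], so $C(\mathcal V)=R_{\rm TIN}$. However, (23) gives $\theta=1/6$. The gain of joint coding over independent coding on $\mathcal V\times\mathcal W_Q$ therefore tends to exactly $\frac12\log\frac95$, or about $0.42$ bit.

## IV. CONCLUSION

We have found the sum capacity of a PGIC used with balanced sub-channels, in the limit of high balanced power, under each of the hypotheses (a)-(c). Gaussian inputs are optimal, and they use correlation across sub-channels to reduce the dependence created by interference. For a single two-sided weak GIC, condition (25) divides the parameters into two cases. Either independent coding with TIN is optimal next to every set of balanced sub-channels, or HK coding needs both joint coding and correlated inputs to reach the limit.

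The sum capacity at finite balanced power remains open in general. So does the limit for several sub-channels when neither (a) nor (c) holds.
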